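\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\var}{var}
\def\Z{\mathbb{Z}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}

\begin{document}
\begin{center}
{\Large\bf Infinite Viterbi alignments for two state processes\\ with long memory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf Abstract}

\smallskip\noindent
The maximum a posteriori path, or Viterbi alignment, of a two state hidden Markov model stabilizes as observations accumulate. We drop the Markov property and determine how much memory this fact tolerates. For general hidden processes the threshold is summability of the variations of the transition probabilities. For attractive processes it is given by the law of the iterated logarithm. Let $B(n)$ be the largest effect of the surroundings on the log-odds of a block of $n$ hidden symbols. An infinite alignment exists if $\sum_j\exp(-\lambda B(2^j)^2/2^j)=\infty$ for every $\lambda>0$, in particular if $B(n)=o(\sqrt{n\log\log n})$. For every growth rate that fails this test, there is a process whose alignment swings forever between two almost constant paths. The same test gives the exact borderline for uniqueness of the ground state of the long range random field Ising chain.

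\bigskip\noindent{\large\bf Keywords}

\smallskip\noindent
Viterbi alignment, maximum a posteriori path, chains of infinite order, law of the iterated logarithm, random field Ising model

\section{Introduction}
Let $Y=(Y_t)_{t\in\Z}$ be a stationary ergodic process with values in $S=\{a,b\}$. We write $p(w)$ for the probability of a finite word $w$ and assume that $p(w)>0$ for all $w$. Given $Y$, the observations $X_t$ are independent, and $X_t$ has the emission distribution $P_{Y_t}$. Throughout, $P_a\ne P_b$. A {\it Viterbi alignment} of finitely many consecutive observations is a hidden word of maximal posterior probability.

One more observation may change an alignment everywhere. The long run theory of Viterbi segmentation and Viterbi training therefore starts by constructing an infinite alignment \citep{LK08,KL12}. For Markov $Y$, the first constructions are due to \citet{CR02} and \citet{C06}. \citet{LK07} then showed that with two states nothing beyond $P_a\ne P_b$ is needed. Later work treats more states \citep{LK10}, pairwise Markov models \citep{LS20}, and continuous states under convexity assumptions \citep{CR11,WJD}.

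All these results concern Markov models. In the finite ones, a suitable block of observations, called a {\it barrier}, forces the state at some time, and the optimization splits there into two independent problems. If $Y$ has infinite memory, as a long context language model does, no such splitting takes place. This leads to the question: {\em how much memory can a two state hidden process have before its Viterbi alignments cease to converge?}

We give two sharp answers. For general $Y$, the threshold is the summability condition of \citet{DF37}. This is stricter than square summability, which suffices for the transition probabilities to determine the process \citep{JO03}. For attractive $Y$, which generalize the case $p_{aa}\ge p_{ba}$ of \citet{LK07}, far more memory is allowed. {\em The threshold is then an integral test, whose critical growth rate is $\sqrt{n\log\log n}$. Beyond it, even the frequency of $a$ in the alignment can fail to converge.}

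An alignment is a ground state in a random field, so the closest work on the second answer comes from statistical physics. For Ising couplings $r^{-\alpha}$ and independent fields, the argument of \citet{IM75} predicts the critical exponent $\alpha=3/2$. The method of \citet{AW90} gives uniqueness when the boundary energy of $n$ sites is $O(\sqrt n)$. Order was proved by \citet{COP09} in a part of the range $1<\alpha<3/2$, and by \citet{DHM24} in all of it. These results locate the exponent. We locate the exact borderline, which lies strictly above $\sqrt n$. To our knowledge this is new for independent fields as well.

\section{Preliminaries}
We identify $a$ with $+1$ and $b$ with $-1$, and order words coordinatewise. Let $f_a,f_b$ be densities of $P_a,P_b$, and put
$$h=\log(f_a/f_b)\in[-\infty,\infty],\qquad h_t=h(X_t).$$
The emissions are {\it continuous} if $\P(h_0=c)=0$ for every real $c$. For a finite interval $W\subset\Z$, called a {\it window}, the alignment $v(X_W)$ maximizes the {\it score}
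$$\log p(y)+\sum_{t\in W}\log f_{y_t}(X_t),\qquad y\in S^W.$$
Ties are broken lexicographically.

For $t\in W$ and $l\in S$, let $M_{t,W}(l)$ be the maximal score under the constraint $y_t=l$, with the emission term at $t$ omitted. The {\it threshold}
$$\tau_{t,W}=M_{t,W}(b)-M_{t,W}(a)$$
is finite and does not depend on $X_t$. We have $v(X_W)_t=a$ if $h_t>\tau_{t,W}$, and $v(X_W)_t=b$ if $h_t<\tau_{t,W}$.

We say that the {\it infinite alignment exists} if, almost surely, $V_t=\lim_{W\uparrow\Z}v(X_W)_t$ exists for all $t$. The {\it one-sided} infinite alignment is defined in the same way with the windows $[1,n]$. The first notion governs the statistics of $v(X_{1:n})$.

\begin{lemma}\label{stat}
Suppose that the infinite alignment exists. Then $(X,Y,V)$ is stationary and ergodic. Almost surely, $v(X_{1:n})$ and $V_{1:n}$ differ in $o(n)$ places, and $v(X_{1:n})_t\to V_t$ for all $t\ge1$ outside a set of density zero.
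\end{lemma}
\begin{proof}
The pair $(X,Y)$ is ergodic, and $V$ is a shift equivariant function of $X$. Let $r_t$ be the least $r$ such that $v(X_W)_t=V_t$ for all $W\supset[t-r,t+r]$. The set $\{t:r_t>r\}$ has density $\P(r_0>r)$, which tends to $0$ as $r\to\infty$. Both assertions follow.
\end{proof}

In particular, the error rate and the empirical measures used in Viterbi training converge.

We use two measures of memory. Write $p(s|u)=p(us)/p(u)$. With $u,u',z,z'$ ranging over all finite words, including the empty one, put
$$\var_k=\sup_{s\in S,\ |w|=k}\log\frac{p(s|uw)}{p(s|u'w)},\qquad
B(n)=\sup_{|w|=|w'|=n}\log\frac{p(uwz)\,p(u'w'z')}{p(uw'z)\,p(u'wz')}.$$
We abbreviate $B_j=B(2^j)$ and $L_j=2^{-j/2}B_j$.

The process is {\it attractive} if $\log p$ is supermodular, that is,
$$p(w\vee w')\,p(w\wedge w')\ge p(w)\,p(w')$$
for words of equal length. It is {\it strictly attractive} if there are constants $c_r>0$ such that $\log p(w)-c_{t-s}w_sw_t$ is supermodular for every length and all positions $s<t$.

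\begin{example}\label{ising}\rm
Let $J(r)$, $r\ge1$, be positive, nonincreasing and summable, and write $J(s,t)=J(|s-t|)$. The {\it Ising chain} is the limit as $N\to\infty$ of the laws proportional to $\exp\sum_{-N\le s<t\le N}J(s,t)y_sy_t$. We call it {\it subcritical} if it is the only Gibbs measure for $J$ and $\chi:=\sum_t\E Y_0Y_t<\infty$. Its tail $\sigma$-field is then trivial. This holds at all temperatures above the critical one \citep{ABF87}, for instance if $2\sum_rJ(r)<1$.

The chain is strictly attractive, by \eqref{second} below. Comparing the two constant blocks in the two constant surroundings gives
$$B(n)=4\sum_{s\in[1,n],\ t\notin[1,n]}J(s,t)=8\sum_{r\ge1}\min(r,n)J(r).$$
We call the chain {\it regular} if $n^2J(n)\ge cB(n)$ for some $c>0$ and all $n$. This covers every $J$ that is regularly varying with index in $(-2,-1)$.
\end{example}

Besides the FKG and Griffiths inequalities, we quote two facts.
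\begin{description}
\item[(F1)] In a finite ferromagnetic Ising model with arbitrary external fields, the covariance of two spins is at most their covariance without fields \citep[Corollary 1.3]{DSS23}.
\item[(F2)] If a random vector has density $e^{-U}$ with $\nabla^2U\succeq\frac12\mathrm{Id}$, then $\E e^{\varphi-\E\varphi}\le e^{\mathrm{Lip}(\varphi)^2}$ for every Lipschitz function $\varphi$ of that vector \citep[Section 5.1]{L01}.
\end{description}

\section{Main results}
\subsection{Three ranges of memory}
The test announced in the introduction is
\begin{equation}\label{test}
\sum_{j\ge1}\exp(-\lambda L_j^2)=\infty\quad\text{for every }\lambda>0.
\end{equation}
It holds if $B(n)=o(\sqrt{n\log\log n})$, and it fails if $B(n)\ge c\sqrt{n\log\log n}$ for large $n$. We treat three cases in turn:
\begin{enumerate}
\item $Y$ is arbitrary and $\sum_k\var_k<\infty$;
\item $Y$ is attractive, $B(n)<\infty$ for all $n$, and \eqref{test} holds;
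\item $Y$ is a regular subcritical Ising chain and \eqref{test} fails.
\end{enumerate}

\subsection{Case 1}
Put $\rho_k=\sum_{i\ge k}\var_i$. Writing each probability as a product of transition probabilities shows that, for words $c,c'$ of length $k$ and $|w|=|w'|$,
\begin{equation}\label{swap}
\left|\log\frac{p(ucwc'z)\,p(u'cw'c'z')}{p(ucw'c'z)\,p(u'cwc'z')}\right|\le4\rho_k.
\end{equation}
The same holds if $u,u',c$ are all empty. In particular, $B(n)\le4\rho_0$.

\begin{theorem}\label{case1}
In case 1, suppose that the emissions are continuous or that $Y$ is a Markov chain of finite order. Then the infinite alignment and the one-sided infinite alignment exist.
\end{theorem}
\begin{proof}
Choose $\gamma>0$ with $P_a(h>\gamma)>0$ and $P_b(h<-\gamma)>0$. Fix $k$ and $N\ge(k+1)(8\rho_0/\gamma+1)$, and let $w^*$ be a most probable word of length $N$. Call $x_{1:N}$ a barrier if $w_i^*h(x_i)>\gamma$ for all $i$. Barriers have positive probability, so almost surely they occur on both sides of a given time $t$.

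Replacing the part of a word that lies over a barrier by $w^*$ lowers $\log p$ by at most $4\rho_0$. It gains more than $\gamma$ for each changed letter. A word that cannot be improved over the barrier therefore differs there from $w^*$ in at most $4\rho_0/\gamma$ places. Any two such words agree on $k$ consecutive sites of the barrier.

Let $W,W'$ both contain a fixed barrier on each side of $t$. Words attaining $M_{t,W}(a)$ and $M_{t,W'}(b)$ then have the form $ucwc'z$ and $u'cw'c'z'$, where $w,w'$ occupy the same interval, which contains $t$. Exchanging $w$ and $w'$ preserves the sum of all emission terms. By \eqref{swap},
$$M_{t,W}(b)+M_{t,W'}(a)\ge M_{t,W}(a)+M_{t,W'}(b)-4\rho_k.$$
By symmetry, $|\tau_{t,W}-\tau_{t,W'}|\le4\rho_k$. Hence $\tau_{t,W}$ has a finite limit, which is a function of $(X_s)_{s\ne t}$. For continuous emissions, $h_t$ almost surely differs from this limit, so $v(X_W)_t$ converges.

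If $Y$ has order $k$, then $\rho_k=0$. We now apply the exchange to $v(X_W)$ and $v(X_{W'})$. Both new words are maximizers, so the lexicographic rule forces $w=w'$.

For the windows $[1,n]$ the proof is the same, with one barrier to the right of $t$.
\end{proof}

For order one this recovers the existence theorem of \citet{LK07}. We show next that no weaker bound on the variations suffices.

\begin{theorem}\label{sharp1}
Let $\nu_1\ge\nu_2\ge\dots>0$ and $\sum_k\nu_k=\infty$. There are continuous emissions and a process $Y$ with $\var_k\le\nu_k$ for all $k\ge1$, such that neither limit defining an infinite alignment exists for any realization.
\end{theorem}
\begin{proof}
Put $q=2/3$, and let $m$ be the law of the stationary Markov chain with $m(a|a)=q$ and $m(a|b)=1/2$. For $|w|=n\ge2$, the number $q^{-n}m(w)$ is a product of one factor per letter:
\begin{center}
\begin{tabular}{ccccc}
initial $a$ & initial $b$ & $a$ after $a$ & $b$ after $a$ & any letter after $b$\\
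$9/10$ & $3/5$ & $1$ & $1/2$ & $3/4$
\end{tabular}
\end{center}
It is at most $(3/4)^\ell$ if $w$ contains $\ell$ letters $b$. It equals $0.9$ for $a^n$ and is at most $0.45$ for all other words. It equals $\mu:=27/160$ for $ba^dba^k$ with $d,k\ge1$.

Let $\zeta>0$ be small. Since $\sum_k\nu_{2k}=\infty$, we can choose integers $1/\zeta<d_1<n_1<d_2<n_2<\dots$ and a function $\omega:\{0,1,\dots\}\to[10^{-3},1]$ such that
\begin{itemize}
\item $|\log\omega(k+1)-\log\omega(k)|\le\zeta\min(1,\nu_{2k+2})$;
\item $\omega=1$ on $[0,d_1]$ and on each $[d_i,2d_i]$;
\item $\omega=10^{-3}$ on each $[n_i/20,2n_i]$, and this interval lies in $(2d_i,d_{i+1})$.
\end{itemize}
Put $\omega_d=\omega$ for all $d\ge0$, except that $\omega_{d_i}=1$ on $[2d_i,d_{i+1}]$. After a past ending in $ba^dba^k$, let the probability of $a$ be that under $m$, multiplied by $\omega_d(k+1)/\omega_d(k)$. The pair $(d,k)$ is a positive recurrent Markov chain which regenerates at every $bb$. Its stationary version defines $Y$.

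Take two pasts with the same last $j\ge1$ letters. If these are all $a$, both pasts have $k\ge j$. Otherwise they have the same $k$. Their transition probabilities can then differ only if $k\ge2d_i$ and $j<k+d_i+2\le2k+2$ for some $i$. In both cases the logarithms of the transition probabilities differ by $O(\zeta\nu_j)$. So $\var_j\le\nu_j$ for small $\zeta$.

Take continuous emissions with $|h|\le\zeta$. For each run of $a$'s meeting $[1,n]$, let $k$ be its length up to time $n$, and let $ba^db$ be the word preceding it. Let $\Omega$ be the product of the numbers $\omega_d(k)$ over these runs. We claim that, for small $\zeta$ and all $n,w,x$,
\begin{equation}\label{approx}
q^{-n}\left|p(w)\prod_{t=1}^n\frac{f_{w_t}(x_t)}{f_a(x_t)}-\E_m[\Omega;\,Y_{1:n}=w]\right|\le0.01.
\end{equation}
Indeed, given a past with state $(d,k)$, the probability of $w$ is its probability under $m$ times $\Omega e^{O(\zeta\ell)}/\omega_d(k)$. The emission ratio is also $e^{O(\zeta\ell)}$. These exponential factors cause a uniformly small error, because of the bound $(3/4)^\ell$. Finally, runs of length $d_1$ are exponentially rare in a regeneration cycle. So, as $\zeta\to0$, the laws of $(d,k)$ in the two models approach each other in total variation, and $\omega_d(k)=1$ with probability tending to one.

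For $n=d_i$, \eqref{approx} shows that the alignment is $a^n$. For $n=n_i$ and $d=d_i$, we show that it is $w^*=ba^dba^{n-d-2}$. Call $q^{-n}\E_m[\Omega;Y_{1:n}=w]$ the value of $w$. The value of $w^*$ is $\mu$, and words with $\ell\ge10$ have value below $0.06$.

Any other word $w\ne w^*$ contains a run of at least $n/20$ letters $a$; fix one. The event that this run, continued into the past, is longer than $2n$ contributes at most $q^n$ to the value. Otherwise $\Omega\le10^{-3}$, unless the run is preceded by $ba^db$. This last event contributes at most
\begin{itemize}
\item $3\mu/4$ if $ba^db$ lies in the window, since $w$ then has further letters before it or after the run;
\item $q\mu$ if only the second $b$ lies in the window;
\item $\mu\sum_{e\ge d+2}q^e$ if neither does.
\end{itemize}
The position of the run in $w$ decides which alternative applies. So the value of $w$ is below $\mu-0.03$, and $w^*$ is the alignment.

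Thus the first letter of $v(x_{1:n})$ oscillates. Windows of length $n_i$ whose second $b$ is at $t$ exhaust $\Z$, and so do windows of length $d_i$ centred at $t$. Hence $v(x_W)_t$ has no limit either.
\end{proof}

\subsection{Case 2}
Now a barrier no longer separates its two sides. We follow \citet{AW90} and \citet{AP19} in tilting the observations and comparing the two extreme surroundings. The difference is that our tilts have probability tending to zero, and we wait for a scale at which one occurs.

For an interval $I$ of length $n$ and words $u,z$, define on $S^I$
$$H^{u,z}(w)=\log p(uwz)-\log p(ub^nz).$$
For $w\ge w'$, the ratio $p(uwz)/p(uw'z)$ increases with $(u,z)$. It is also an average of the ratios for longer surroundings. Hence the limits
$$H_I^+=\lim_kH^{a^k,a^k},\qquad H_I^-=\lim_kH^{b^k,b^k}$$
exist and are supermodular. The differences $H_I^+-H^{u,z}$ and $H^{u,z}-H_I^-$ are increasing functions, and $0\le H_I^+-H_I^-\le B(n)$. Let $\tau^\pm_{t,I}$ be the threshold at $t$ when $H_I^\pm$ replaces $\log p$ in the score.

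\begin{lemma}\label{sandwich}
The intervals $T_{t,I}=[\tau^+_{t,I},\tau^-_{t,I}]$ decrease as $I$ grows, and $\tau_{t,W}\in T_{t,I}$ for all $W\supset I$. Their endpoints are nonincreasing in each $h_s$.
\end{lemma}
\begin{proof}
If $H'$ is supermodular and $H-H'$ is increasing, then
$$H(y\vee y')+H'(y\wedge y')\ge H(y)+H'(y').$$
Take $y$ optimal for $H$ under $y_t=b$, and $y'$ optimal for $H'$ under $y'_t=a$. It follows that the threshold for $H$ is at most that for $H'$. This gives the last assertion. It also puts the thresholds of all $H^{u,z}$ in $T_{t,I}$.

Now maximize first over $I$ and then over $W\setminus I$. This shows that $\tau_{t,W}$ lies between the smallest and the largest of these thresholds. The same applies to $H^{u,z}$ on any interval $I'\supset I$, and hence to $H^\pm_{I'}$.
\end{proof}

Put $T_t=[\tau_t^+,\tau_t^-]=\bigcap_IT_{t,I}$. If $h_t\notin T_t$, then finitely many observations fix the alignment at $t$, whatever the other observations are. Let $h_-<0<h_+$ be the essential infimum and supremum of $h_0$.

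\begin{lemma}\label{tilt}
In case 2, the interior of $T_0$ is almost surely disjoint from $(h_-,h_+)$, unless $P_a\perp P_b$.
\end{lemma}
\begin{proof}
Fix $l\in S$ and reals $\alpha<\beta$ such that
$$\kappa:=\min\{P_l(h<\alpha),P_l(h>\beta)\}>0.$$
Let $d_{t,I}$ be the length of $T_{t,I}\cap(\alpha,\beta)$ if $Y_t=l$, and $0$ otherwise. Define $d_t\le d_{t,I}$ in the same way from $T_t$.

Let $|I|=n$, and let $D$ be the maximal score for $H_I^+$ minus the maximal score for $H_I^-$. Then $0\le D\le B(n)$. As a function of $h_t$, $D$ equals a constant plus the length of $T_{t,I}\cap(-\infty,h_t)$.

Condition on $Y$. For $0\le s\le\kappa$, let $Q_s$ be the product law of $X_I$ in which $P_l$ is replaced by
$$P_l+s\{P_l(\,\cdot\mid h>\beta)-P_l(\,\cdot\mid h<\alpha)\}.$$
Then
$$\frac{d}{ds}\E_{Q_s}D\ge\E_{Q_s}\sum_{t\in I}d_{t,I},\qquad
\E_{Q_0}\Big(\frac{dQ_s}{dQ_0}\Big)^2\le e^{2ns^2/\kappa}.$$
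Fix $\delta>0$ and suppose that $s_0:=2B(n)/(\delta n)\le\kappa$. By the first inequality, some $s\le s_0$ has $\E_{Q_s}\sum_td_{t,I}\le\delta n/2$. The Markov and Cauchy--Schwarz inequalities now give
$$\P\Big(\sum_{t\in I}d_{t,I}\le\delta n\ \Big|\ Y\Big)\ge\frac14\exp\Big(-\frac{8B(n)^2}{\kappa\delta^2n}\Big).$$

For the intervals $I=(2^j,2^{j+1}]$ these events are independent given $Y$. The indices $j$ with $s_0>\kappa$ contribute a finite amount to the series in \eqref{test}. By the Borel--Cantelli lemma, infinitely many of the events occur. By the ergodic theorem, the average of $d_t$ over $(2^j,2^{j+1}]$ tends to $\E d_0$. Hence $\E d_0\le\delta$, and so $d_0=0$ almost surely.

Since $B(1)<\infty$, both values of $Y_0$ have positive probability given $(X_s,Y_s)_{s\ne0}$. So the restriction $Y_0=l$ can be dropped. Letting $\alpha,\beta$ run through the rationals, we see that $T_0$ has a Lebesgue null intersection with the convex hull of the support of $h$ under $P_l$, for $l=a,b$. Unless $P_a\perp P_b$, these two hulls meet, and their union is $[h_-,h_+]$.
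\end{proof}

\begin{theorem}\label{case2}
In case 2, suppose that the emissions are continuous or that $Y$ is strictly attractive. Then almost surely $h_t\notin T_t$ for all $t$, and the infinite alignment exists.
\end{theorem}
\begin{proof}
If $P_a\perp P_b$, then $h_t=\pm\infty$ and there is nothing to prove. Otherwise, by Lemma \ref{tilt}, $h_0\in T_0$ implies almost surely that
$$h_0=\tau_0^+>h_-\qquad\text{or}\qquad h_0=\tau_0^-<h_+.$$
For continuous emissions both events are null, since $T_0$ does not depend on $X_0$.

Let $Y$ be strictly attractive. By symmetry, it suffices to exclude $E_t=\{h_t=\tau_t^+>h_-\}$. Suppose that $\P(E_0)>0$.

Let $M_I$ be the maximal score for $H^+_I$, and let $M_I(t,s)$ be the maximum under $y_t=b$, $y_s=a$. Say that $t$ {\it forces} $s$ if $\limsup_{I\uparrow\Z}(M_I-M_I(t,s))>0$. Strict attractiveness gives
$$M_I(t,s)+M_I(s,t)\le2M_I-4c_{|s-t|}.$$
So, of any two sites, one forces the other. By stationarity and ergodicity,
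$$\liminf_n\frac1{2n}\sum_{0<|s|\le n}\P(E_0\cap E_s,\ 0\text{ forces }s)\ge\frac12\P(E_0)^2.$$
By Fatou's lemma, with positive probability $E_0$ holds and $0$ forces a set of sites $s$ of positive upper density, all satisfying $E_s$.

Resample $X_0$ from its conditional law given the other observations. This preserves the law of $X$. On $E_0$ it lowers $h_0$ with positive conditional probability. When it does, normalize the scores so that words with $y_0=b$ keep theirs. Words with $y_0=a$ then lose a fixed positive amount.

Since $h_0=\tau_0^+$, the new maximum is at least $M_I-o(1)$. If $0$ forces $s$, then along a sequence of intervals all words with $y_s=a$ score a fixed amount below $M_I$. So $s$ leaves the set $\{t:h_t\ge\tau_t^+\}$. By Lemma \ref{sandwich}, no site enters this set. Its density therefore drops. This is impossible, because the density is almost surely constant.
\end{proof}

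\subsection{Case 3}
Here $X_t=\varepsilon Y_t+Z_t$, where the $Z_t$ are independent standard normal variables, independent of $Y$. Thus $h_t=2\varepsilon X_t$.

\begin{theorem}\label{case3}
In case 3, for every $\delta>0$ and all sufficiently small $\varepsilon>0$, the following hold almost surely.
\begin{enumerate}[a)]
\item The frequency of $a$ in $v(X_{1:n})$ has upper limit at least $1-\delta$ and lower limit at most $\delta$.
\item The set of $t$ for which $v(X_{1:n})_t$ converges has upper density at most $2\delta$.
\end{enumerate}
In particular, neither infinite alignment exists.
\end{theorem}

The proof replaces $h$ by a centred field $g$ for which the alignment satisfies an exact linear identity. We remove the sparse islands from the alignment and show that the identity nearly survives. We then show that $g$ is too small to satisfy it, unless what remains is almost constant.

Below, $W=[1,n]$ with $n$ a power of two, and $A=\{t:v(X_W)_t=a\}$. Complements are taken in $W$. Functions and kernels are summed over sets, as in $h(F)$ and $J(F,F^c)$. Constants $C$ depend only on $J$. We may assume that $\delta$ is small.

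By Example \ref{ising}, $B(n)/n$ is nonincreasing. Regularity gives
$$B(2n)-B(n)\ge4n^2J(2n)\ge cB(2n).$$
So there is $\theta>0$ such that $B_j\le2^{-\theta}B_{j+1}$ for all $j$. Take $\lambda$ for which the series in \eqref{test} converges. Let $\pi_j$, $j\ge1$, be proportional to $\sum_ie^{-\lambda L_i^2}2^{-\theta|i-j|/4}$, with sum $\delta/6$. Then, for some $c_\delta>0$,
\begin{equation}\label{pi}
\pi_j\ge c_\delta e^{-\lambda L_j^2},\qquad\pi_j\le2^{\theta|i-j|/4}\pi_i.
\end{equation}

For $F\subset W$, let $y^F$ be the word that equals $a$ exactly on $F$, and put
$$\Psi(F)=\log p(b^n)-\log p(y^F).$$
Then $\Psi(F)=\Psi(F^c)$, and $A$ maximizes $h(F)-\Psi(F)$. Define
$$K(s,t)=J(s,t)+\sum_{k,l\notin W}J(s,k)\,\E[Y_kY_l]\,J(l,t).$$
For disjoint $R,U,U'\subset W$,
\begin{equation}\label{second}
4J(U,U')\le\Psi(R\cup U)+\Psi(R\cup U')-\Psi(R)-\Psi(R\cup U\cup U')\le4K(U,U').
\end{equation}
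To see this, sum out the spins of $[-N,N]\setminus W$ and regard $\log p$ as a smooth function of real $y$. Its mixed derivative in $y_s,y_t$ is
$$J(s,t)+\sum_{k,l}J(s,k)J(l,t)\,\mathrm{Cov}(Y_k,Y_l),$$
where the covariance is that of the outside spins in the fields produced by $y$. It lies in $[0,\E Y_kY_l]$ by FKG, (F1) and Griffiths' inequality. Integrating and letting $N\to\infty$ proves \eqref{second}. In particular,
\begin{equation}\label{cut}
2J(F,F^c)\le\Psi(F)\le2K(F,F^c)\le2J(F,F^c)+CJ(F,\Z\setminus W).
\end{equation}

The deterministic part of the next lemma is the minimum norm theorem of \citet{F80}. The lemma takes the place of the field flipping argument of \citet{DZ24}. That argument needs a field whose law is invariant under sign changes on arbitrary sets, and ours is not.

\begin{lemma}\label{proj}
If $\varepsilon^2\chi\le1/2$, there is a random $g\in\mathbb R^W$ such that $g(W)=0$, $g(A)=\Psi(A)$, $|g(F)|\le\Psi(F)$ for all $F$, and
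$$\E e^{\langle g,f\rangle}\le e^{4\varepsilon^2\|f\|_2^2},\qquad f\in\mathbb R^W.$$
\end{lemma}
\begin{proof}
Let $g$ be the Euclidean projection of $h$ onto
$$\{g:\ g(W)=0,\ g(F)\le\Psi(F)\text{ for all }F\}.$$
This convex set is symmetric about $0$. Call $F$ tight if $g(F)=\Psi(F)$. The sets $\emptyset$ and $W$ are tight. By \eqref{second}, $\Psi$ is submodular, so unions and intersections of tight sets are tight.

Put $u=h-g$. If $u_s>u_t$, some tight set contains $s$ but not $t$. Otherwise we could slightly raise $g_s$ and lower $g_t$, and so move closer to $h$. Hence $U=\{u>0\}$ is tight. For every $F$,
$$h(F)-\Psi(F)=u(F)-\{\Psi(F)-g(F)\}\le u(U),$$
with equality at $F=U$. So the maximizer $A$ is tight.

The projection is odd and $1$-Lipschitz. Thus $\langle g,f\rangle$ has mean zero and is a $2\varepsilon\|f\|_2$-Lipschitz function of $X_W$. Minus the logarithm of the density of $X_W$ has Hessian
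$$\mathrm{Id}-\varepsilon^2\,\mathrm{Cov}(Y_W\mid X_W).$$
By FKG and (F1), the entries of this covariance matrix lie in $[0,\E Y_sY_t]$, so its norm is at most $\chi$. Now apply (F2).
\end{proof}

A {\it block} of level $j\ge1$ is a dyadic subinterval $I$ of $W$ of length $2^j$. It is {\it interior} if it is neither the first nor the last of its level. In that case $I^*$ denotes its union with its two neighbours. We regard $F$ and $F^c$ as two colours. A block is {\it mixed} if it contains both, and a {\it run} is a maximal interval of one colour.

The next procedure belongs to the multiscale tradition of \citet{FS82}. It is close in spirit to the balancing procedure of \citet{DHM24}. Here the densities $\pi_j$ need only be summable, which is what allows us to reach the borderline.

\begin{lemma}\label{clean}
There is $F\subset W$ with the following properties.
\begin{enumerate}[a)]
\item If $I$ is a mixed interior block of level $j$, then each colour has more than $\pi_j2^j$ points in $I^*$.
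\item For every run $R$ and every monotone $\varphi\ge0$ on $R$,
$$\varphi(R\cap(A\triangle F))\le\delta\,\varphi(R).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $F=A$. Suppose that $I$ violates a), and let $T\subset I^*$ be the points of the rare colour. Let $s$ be the first point of $I^*$, and let $u\ge s$ maximize $|T\cap[s,u)|-2\pi_j(u-s)$. Then $u\le s+2^{j-1}$, and every interval beginning at $u$ contains a proportion at most $2\pi_j$ of points of $T$. In particular $u\notin T$. Choose $u'$ symmetrically to the right of $I$, and reverse the colour of $T\cap[u,u']$.

This step creates no new colour change between neighbours. So $[u,u']\supset I$ has one colour from now on, each block is used at most once, and the procedure ends with a).

For monotone $\varphi\ge0$, summation by parts gives $\varphi(T\cap[u,u'])\le2\pi_j\varphi([u,u'])$. Each $[u,u']$ lies in one final run, and each point belongs to at most three such intervals per level. Since $6\sum_j\pi_j=\delta$, b) follows.
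\end{proof}

Fix this $F$ and put $\Gamma=J(F,F^c)$. Let $m_I=\min(|I\cap F|,|I\setminus F|)$, and let $N_j$ be the number of mixed interior blocks of level $j$. For $f\in\mathbb R^W$, let $D_I(f)$ be its sum over the left half of $I$ minus its sum over the right half. The Haar expansion of $f$ gives
\begin{equation}\label{haar}
f(F)\le\frac{|F|}nf(W)+\sum_I|D_I(f)|\frac{m_I}{|I|}.
\end{equation}

\begin{lemma}\label{energy}
We have
\begin{equation}\label{en}
\sum_IB(|I|)\frac{m_I}{|I|}+\sum_j\pi_jB_jN_j\le C\Gamma.
\end{equation}
Moreover, $g(F)\ge\Gamma$ if $\delta$ is small enough, depending only on $J$.
\end{lemma}
\begin{proof}
Let $e_j$ count the pairs $(s,t)\in F\times F^c$ with $|s-t|\le2^{j+2}$. The sum of $2^{j-1}m_I$ over level $j$ is at most $e_j$. By Lemma \ref{clean}a), $\pi_j4^jN_j\le3e_j$. So the left side of \eqref{en} is at most $5\sum_j4^{-j}B_je_j$. In this last sum, a pair at distance $r$ has weight
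$$\sum_{j:\,2^{j+2}\ge r}4^{-j}B_j\le\frac{32B(r)}{r^2}\le CJ(r).$$
This proves \eqref{en}.

The function $f_t=J(t,\Z\setminus W)$ satisfies $0\le f(I)\le B(|I|)$ on intervals. Apply \eqref{haar} and \eqref{en} to the smaller of the sets $F,F^c$, whose size is $m_W$. Together with \eqref{cut}, this gives $K(F,F^c)\le C\Gamma$.

The set function $\sigma=\Psi-g$ is nonnegative, vanishes at $\emptyset,A,W$, and satisfies \eqref{second}. Hence
\begin{align*}
\sigma(A\cap F)&\le4K(A\cap F,A\setminus F),\\
\sigma(A\cup F)&\le4K(F\setminus A,A^c\cap F^c),\\
\sigma(F)&\le\sigma(A\cap F)+\sigma(A\cup F)+4K(F\setminus A,A\setminus F).
\end{align*}
Adding these gives
$$\sigma(F)\le4K(F,A\setminus F)+4K(F\setminus A,F^c).$$
If $s$ lies outside a run $R$, then $K(s,\cdot)$ is a sum of nonnegative monotone functions on $R$. So Lemma \ref{clean}b) yields $\sigma(F)\le8\delta K(F,F^c)\le C\delta\Gamma$. By \eqref{cut}, $g(F)\ge(2-C\delta)\Gamma$.
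\end{proof}

It remains to bound $g(F)$ from above. Write $R_n=\min(|F|,|F^c|)$.

\begin{lemma}\label{tight}
For small $\varepsilon$, the variables $R_n$, $n=2,4,8,\dots$, are bounded in probability.
\end{lemma}
\begin{proof}
Let $\eta>0$ be a small constant, fixed below in terms of $J$. Call a block $I$ of level $j$ {\it bad} if $|D_I(g)|>\eta B_j$. Apply Lemma \ref{proj} to signed sums of Haar functions. By Chernoff's bound, any $k$ given blocks of level $j$ are all bad with probability at most $p_j^k$, where
$$p_j=2\exp\{-\eta^2L_j^2/(16\varepsilon^2)\}.$$
Let $k_j$ be the least integer with $\eta\pi_j2^{\theta k_j/4}\ge1$, and put $q_j=2e\,2^{k_j}p_j$. By \eqref{pi}, $2^{k_j}$ is at most a constant times $\exp(4\lambda L_j^2/\theta)$. Also $\inf_jL_j>0$. For small $\varepsilon$, therefore,
$$\sup_jq_j\le1/32,\qquad\sum_jq_j<\infty.$$

Let $\Delta_j$ be the amount, if positive, by which the number of bad mixed blocks of level $j$ exceeds $\sum_{i\ge j+k_j}N_i$. Otherwise put $\Delta_j=0$. We claim that
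\begin{equation}\label{excess}
\P(\Delta_j\ge d)\le2q_j^d,\qquad d\ge1.
\end{equation}
Let $\mathcal G$ consist of the mixed interior blocks of level $j+k_j$ and their interior ancestors. All these blocks are mixed, so $M:=|\mathcal G|\le\sum_{i\ge j+k_j}N_i$.

The family $\mathcal G$ is a union of binary trees. Each is rooted at the second or the penultimate block of some level and reaches down to level $j+k_j$. A tree with $s$ vertices thus has at most $2s$ possible roots, and there are at most $2s\,4^s\le8^s$ such trees. Summing over the compositions of $M$, there are at most $16^M$ possible families of size $M$.

Given $\mathcal G$, every mixed block of level $j$ is one of at most $(M+2)2^{k_j}$ candidates. This remains true if $2^{j+k_j}>n$. Hence
$$\P(\Delta_j\ge d)\le\sum_{M\ge0}16^M\binom{(M+2)2^{k_j}}{M+d}p_j^{M+d}\le\sum_{M\ge0}16^Mq_j^{M+d},$$
which proves \eqref{excess}. Since $\sum_jq_j<\infty$, the sum $\sum_jB_j\Delta_j$ is bounded in probability, uniformly in $n$.

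If $i\ge j+k_j$, then \eqref{pi} gives $1\le\eta\pi_i2^{\theta(i-j)/2}$. Hence $B_j\le\eta\pi_iB_i2^{-\theta(i-j)/2}$, and by \eqref{en},
$$\sum_jB_j\sum_{i\ge j+k_j}N_i\le C\eta\sum_i\pi_iB_iN_i\le C\eta\Gamma.$$
Every block satisfies $|D_I(g)|\le CB(|I|)$, by Lemma \ref{proj} and \eqref{cut}. Separating the bad blocks in \eqref{haar}, we obtain
$$\Gamma\le g(F)\le C\eta\Gamma+C\sum_jB_j\Delta_j.$$
We take $\eta$ with $C\eta\le1/2$. Then $\Gamma$ is bounded in probability.

Finally, suppose that $R_n\ge1$, and take $2^j\in[2R_n,4R_n)$. At this level the numbers $m_I$ add up to $R_n$. So \eqref{en} gives $B(R_n)\le C\Gamma$. Since $B(r)\to\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{case3}]
Let $s_n$ be the sign of $\sum_tv(X_{1:n})_t$. We may assume that $\delta<1/4$. If $R_n<n/4$, then Lemma \ref{clean}b) shows that $s_n$ is the majority colour of $F$ and that
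\begin{equation}\label{prefix}
|\{t\le r:v(X_{1:n})_t\ne s_n\}|\le\delta r+R_n,\qquad1\le r\le n.
\end{equation}

We show that $s_n\to0$ weakly in $L^2$. Let $N(x)$ be the number of letters $a$ in $v(x)$. Optimality gives $\langle x-x',v(x)-v(x')\rangle\ge0$ for all $x,x'$. So, writing $x\pm\gamma$ for a shift of all coordinates by $\gamma>0$,
$$N(x-\gamma)-\frac{\|x-x'\|_1}\gamma\le N(x')\le N(x+\gamma)+\frac{\|x-x'\|_1}\gamma.$$
Take $\gamma=n^{-3/4}$. The laws of $X_{1:n}\pm\gamma$ are within $n^{-1/4}$ in total variation, so
$$\E[N(X_{1:n}+\gamma)-N(X_{1:n}-\gamma)]\le n^{3/4}.$$
Consequently, replacing any fixed number of observations by $0$ changes $N/n$ by an amount that tends to zero in probability. By \eqref{prefix}, it leaves $s_n$ unchanged with probability tending to one.

Every weak limit point of $s_n$ is therefore a tail variable of $X$. The tail of $X$ is trivial, by Kolmogorov's zero--one law given $Y$ and the triviality of the tail of $Y$. Since $\E s_n=0$, the weak limit is zero.

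Given $\rho>0$, choose $R$ such that $\P(R_n>R)\le\rho$ for all $n$. Let $G$ be the event that $\{s_n=1,\ R_n\le R\}$ occurs only finitely often. Then
$$\tfrac12\P(G)=\lim_n\P(G,\ s_n=1)\le\rho.$$
The same holds for the sign $-1$. So almost surely both signs occur infinitely often along a sequence on which $R_n$ is bounded. Now \eqref{prefix} gives a) and b). The last assertion follows from b) and Lemma \ref{stat}.
\end{proof}

\section{Conclusion}
The three cases combine into the following characterization.

\begin{theorem}\label{main}\leavevmode
\begin{enumerate}[a)]
\item Let $(\nu_k)$ be positive and nonincreasing. The infinite alignment exists for all continuous emissions and all $Y$ with $\var_k\le\nu_k$, $k\ge1$, if and only if $\sum_k\nu_k<\infty$.
\item Let $B^*$ be finite, positive and nondecreasing. The infinite alignment exists for all continuous emissions and all attractive $Y$ with $B\le B^*$ if and only if
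$$\sum_j\exp\{-\lambda B^*(2^j)^2/2^j\}=\infty\quad\text{for every }\lambda>0.$$
\item A regular subcritical Ising chain has an infinite alignment for every pair $P_a\ne P_b$ if and only if it satisfies \eqref{test}. In particular, for $J(r)\asymp r^{-3/2}(\log\log r)^\kappa$ this holds if and only if $\kappa<1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part a) follows from Theorems \ref{case1} and \ref{sharp1}, since $\var_1<\infty$ implies $\var_0<\infty$. Part c) follows from Theorems \ref{case2} and \ref{case3}; in the example, $L_j^2\asymp(\log j)^{2\kappa}$. Sufficiency in b) is Theorem \ref{case2}.

For necessity in b), suppose that the series converges for some $\lambda$. For $i,j\ge0$ put
$$L_i^*=2^{-i/2}B^*(2^i),\qquad\ell_j=\min_iL_i^*2^{|i-j|/4}.$$
Then $0<\ell_j\le L_j^*$, and consecutive $\ell_j$ differ by a factor of at most $2^{1/4}$. Since $\inf_iL_i^*>0$,
$$\sum_je^{-\lambda\ell_j^2}\le\sum_{i,j}\exp\{-\lambda(L_i^*)^22^{|i-j|/2}\}<\infty.$$
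Let $J(r)=c\,\ell_j2^{-3j/2}$ for $2^j\le r<2^{j+1}$. This function is nonincreasing. Summing geometric series gives $B(r)\asymp c\,\ell_j2^{j/2}\asymp r^2J(r)$. For small $c$, the chain is thus regular and subcritical, has $B\le B^*$, and fails \eqref{test}. Theorem \ref{case3} applies.
\end{proof}

The proofs of Theorems \ref{case2} and \ref{case3} also apply when the $h_t$ are independent centred Gaussian variables of equal variance. One replaces $\log p$ by $\sum_{s<t}J(s,t)y_sy_t$ and takes $K=J$; subcriticality is then not needed. So, for regular $J$, the random field Ising chain has a unique ground state at every positive field strength if and only if \eqref{test} holds.

Some questions remain open. In case 2 we obtain the limit along the one-sided windows $[1,n]$ only for $t$ outside a set of density zero, and we do not know whether this set is empty. For discrete emissions, our results require $Y$ to be of finite order or strictly attractive. Processes with $B(1)=\infty$, such as semi-Markov processes with heavy tailed sojourns, are not covered.

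\end{document}
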